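# Optimal regret for data-driven online control with noisy data and without open-loop stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven control of an unknown linear system under time-varying economic costs that are not known in advance. Nonhoff and Müller bounded the regret with respect to the optimal steady states by their path length $P_T$, provided that the system is Schur stable, the recorded data are exact, and there is no process noise. We remove these three requirements. For any controllable and observable system, a sufficiently small data error $\varepsilon$, and zero-mean noise of level $\sigma$, our algorithm has expected regret of order
$$P_T+\min\{\varepsilon^2T,\sigma\sqrt T\}+\sigma^2hT+\log T,$$
where $h$ is an explicit entropy rate. For marginally stable systems without process noise, $h=0$, so persistent measurement noise does not prevent sublinear regret. For stable systems, a simpler variant drops the logarithm and contains the earlier bound as a special case. For fixed $\sigma$, we prove a matching lower bound for each term, under a rank condition in the case of the second.

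## I. INTRODUCTION

This paper is about keeping an unknown linear time-invariant (LTI) system near the best steady state of a changing cost function, which is disclosed only after the input has been chosen. The controller has one recorded experiment and noisy output measurements. Nonhoff and Müller [1] treated this problem by combining online convex optimization (OCO) with the fundamental lemma [2]. Their main result [1, Theorem 2] bounds the regret by a constant plus a multiple of the path length of the optimal steady states. It needs a Schur stable system, exact recorded data, and no process noise. Noisy data and process noise are left open. For systems that are not Schur stable, [1, Remark 2] indicates an additional term proportional to the horizon $T$ times the noise amplitude.

Later work on the same benchmark covers constraints and worst-case disturbances [3], [4]. These results use a model and charge disturbances by their magnitude, so persistent noise gives a bound linear in $T$. Data-driven feedback optimization [5] provides tracking-error bounds for stable systems, and [6] competes with a fixed steady state of a known system.

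A related literature measures regret against stabilizing linear controllers. There, $\tilde O(\sqrt T)$ regret is attainable for unknown systems and strongly convex costs [7]. In linear quadratic control, the rate $\sqrt T$ is optimal [8] and model errors enter quadratically [9]. These bounds do not imply ours. If the system is not Schur stable, every stabilizing LTI output feedback passes white measurement noise to the input, and so has linear regret with respect to steady states. General policy classes are treated in [10], for known systems with exact state measurements. Polylogarithmic regret is known for *predicting* marginally stable systems [11]–[13], but these results do not bound a closed-loop cost.

We make four contributions. First, we allow an error $\varepsilon$ in the recorded data and show that it costs only $\min\{\varepsilon^2T,\sigma\sqrt T\}$. Second, we remove the stability assumption. With exact data and no process noise, zero-mean measurement noise then adds $O(\log T)$ for every marginally stable system, in place of the term of order $\sigma T$ in [1]. Third, we include process noise and determine how its cost depends on the spectrum. Fourth, we prove lower bounds for every controller, which hold system by system.

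Several of our tools are borrowed. The damped gradient step follows the idea of balancing movement against cost [14]. Averaging repeated experiments appears in [15]. Filter banks go back to [16], and Lemma 3 is a sequential form of known inequalities for exponential weights [17], [18]. Paying for learning and movement with a quadratic term is the mechanism of [19] and [10]. The entropy of the unstable eigenvalues is familiar from control over noisy channels [20], and the $\sqrt T$ lower bound uses an uninformative optimum as in [21]. To our knowledge, the regret bounds in Theorems 1 and 2 are new.

Section II states the problem and Section III the algorithm. Section IV contains the regret bounds, Section V an example, and Section VI open questions. The two theorems are proved in the appendix.

*Notation:* Norms are Euclidean or induced. We write $\rho(A)$ for the spectral radius, $A^\dagger$ for the pseudoinverse, and $\operatorname{sat}$ for the projection onto the unit ball. The Hankel matrix of depth $L$ of a sequence $u$ is $H_L(u)$, and $u$ is persistently exciting of order $L$ if $H_L(u)$ has full row rank. Sums over $t$ run from $0$ to $T\ge2$. We write $a\lesssim b$ or $a=O(b)$ for bounds up to a constant, and $a\asymp b$ for two-sided bounds. Unless stated otherwise, constants depend only on $n,m,p,\kappa,\alpha,l,G,u^d,\gamma$, which are introduced below.

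## II. SETTING

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+e_t,\tag{1}$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The model $\vartheta=(A,B,C,D)$ and the initial state $x_0$ are unknown. We put $z_t=(u_t,y_t)$. Only $\tilde z_t=(u_t,\tilde y_t)$ is observed.

Let $\mathcal O$ and $\mathcal K$ be the observability and controllability matrices with $n$ blocks. Let $\Theta$ be the compact set of controllable and observable models of order between $1$ and $n$ for which $A,B,C,D,\mathcal O^\dagger,\mathcal K^\dagger$ have norm at most $\kappa$.

**Assumption 1.** We have $\vartheta\in\Theta$, and $n$ and $\kappa$ are known.

Nothing is assumed about stability. With exact data as in [1], a minimal realization, and hence a valid $\kappa$, can be computed.

**Assumption 2.** Let $\mathcal F_t$ be generated by $(e_s,w_s)_{s<t}$. There are a known $\sigma\in(0,1]$ and a possibly unknown $\omega\in[0,\sigma]$ such that, for all $a\in\mathbb R^p$,
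$$\mathbb E[\exp(a^\top e_t)\mid\mathcal F_t]\le \exp(\sigma^2\|a\|^2/2),\qquad \mathbb E[w_t\mid\mathcal F_t]=0,\qquad \mathbb E[w_tw_t^\top\mid\mathcal F_t]\preceq\omega^2I.$$

In particular, $e_t$ has conditional mean zero and conditional covariance at most $\sigma^2I$. The normalization $\omega\le\sigma\le1$ can be met by enlarging $\sigma$ and changing units.

**Assumption 3.** The costs $L_t:\mathbb R^{m+p}\to\mathbb R$ are fixed in advance and $\alpha$-strongly convex. Their gradients are $l$-Lipschitz, and $\|\nabla L_t(0)\|\le G$.

The last condition replaces the Lipschitz continuity assumed in [1]. The controller evaluates one gradient of $L_t$ after applying $u_t$.

Let $\mathcal S=\{(u,Cx+Du):x=Ax+Bu\}$ be the subspace of steady states and $\Pi(\vartheta)$ the orthogonal projector onto it. Following [1], we set $\zeta_t=\arg\min_{z\in\mathcal S}L_t(z)$ and
$$\mathcal R=\sum_t\big(L_t(z_t)-L_t(\zeta_t)\big),\qquad P_T=\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|.\tag{2}$$
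The costs are economic, so $g_t=\nabla L_t(\zeta_t)$ need not vanish. Optimality and Assumption 3 give
$$g_t\perp\mathcal S,\qquad\|\zeta_t\|\le G/\alpha,\qquad\|g_t\|\lesssim1.\tag{3}$$

The recorded experiment is a fixed pair $(u^d,\tilde y^d)$ of length $N$. The noise-free responses of a model $\vartheta'$ to $u^d$, over all initial states, form an affine subspace of $\mathbb R^{pN}$. Let $\operatorname{fit}(\vartheta',y)$ be the distance of $y$ from this subspace.

**Assumption 4.** The input $u^d$ is persistently exciting of order $2n+1$, and $\operatorname{fit}(\vartheta,\tilde y^d)\le\varepsilon$ for a known $\varepsilon\ge0$.

The error may come from any source, and [1] assumes $\varepsilon=0$. By observability, $\operatorname{fit}$ is continuous, so $\Theta_\varepsilon=\{\vartheta'\in\Theta:\operatorname{fit}(\vartheta',\tilde y^d)\le\varepsilon\}$ is compact. We compare models through their Markov parameters $M_0=D$ and $M_k=CA^{k-1}B$, setting $\operatorname{dist}(\vartheta,\vartheta')=\max_{k\le2n}\|M_k-M_k'\|$.

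**Lemma 1.** *Let Assumption 4 hold, let $\vartheta,\vartheta'\in\Theta$ be arbitrary, and put $\delta=\operatorname{dist}(\vartheta,\vartheta')$.*

*(i) For every $y\in\mathbb R^{pN}$, $\delta\lesssim\operatorname{fit}(\vartheta,y)+\operatorname{fit}(\vartheta',y)$.*

*(ii) If $\delta$ is below a positive constant, the orders agree and $(SAS^{-1},SB,CS^{-1},D)=\vartheta'+O(\delta)$ for some $S$ with $\|S\|,\|S^{-1}\|\lesssim1$.*

*(iii) $\dim\mathcal S=m$ and $\|\Pi(\vartheta)-\Pi(\vartheta')\|\lesssim\delta$.*

*Proof.* (i) Let $y^\Delta$ be the difference of the two models' responses nearest to $y$. Multiply the characteristic polynomials of $A$ and $A'$, and a power of $s$ if necessary, to obtain a monic polynomial $\sum_{i=0}^{2n}\chi_is^i$. By the Cayley–Hamilton theorem the states cancel in
$$\sum_{i=0}^{2n}\chi_iy^\Delta_{k+i}=\sum_{j=0}^{2n}Q_ju^d_{k+j},\qquad Q_j=\sum_{i=j}^{2n}\chi_i(M_{i-j}-M'_{i-j}).$$
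Since $H_{2n+1}(u^d)$ has full row rank, $\|Q_j\|\lesssim\|y^\Delta\|$. The equations defining the $Q_j$ are triangular, with unit diagonal and bounded coefficients. Hence $\delta\lesssim\|y^\Delta\|$, which proves (i).

(ii) We have $\mathcal{OK}=\mathcal O'\mathcal K'+O(\delta)$ and $\mathcal OA\mathcal K=\mathcal O'A'\mathcal K'+O(\delta)$. The rank of $\mathcal{OK}$ is the order, and its nonzero singular values are at least $\kappa^{-2}$. Thus the orders agree for small $\delta$. Put $S=\mathcal O'^\dagger\mathcal O$. Then $S\mathcal K=\mathcal K'+O(\delta)$, which bounds $S^{-1}$ and gives $SB=B'+O(\delta)$. Also $SA\mathcal K=A'S\mathcal K+O(\delta)$ and $C\mathcal K=C'S\mathcal K+O(\delta)$. Multiplying by $\mathcal K^\dagger$ proves (ii).

(iii) By controllability, $[A-I\ \ B]$ has full row rank. By observability, $(x,u)\mapsto(u,Cx+Du)$ is injective on its $m$-dimensional kernel. Hence $\dim\mathcal S=m$, and $\Pi$ is smooth on the open set of minimal models of a given order. It does not depend on the state coordinates, so (ii) and compactness give the claim for small $\delta$. For other $\delta$ it is trivial. ∎

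## III. ALGORITHM

The algorithm uses a stabilizing feedback, occasional repetitions of the experiment, and a bank of filters.

*Feedback.* Pick any $\hat\vartheta=(\hat A,\hat B,\hat C,\hat D)\in\Theta_\varepsilon$. Let $K$ and $\Lambda$ be its linear quadratic regulator and Kalman gains for identity weights. They depend continuously on $\hat\vartheta$ and make $\hat A+\hat BK$ and $\hat A-\Lambda\hat C$ Schur stable [22]. Put $F=\hat A+\hat BK-\Lambda(\hat C+\hat DK)$. For any model $\vartheta$ and $k\ge1$, define
$$\mathcal A(\vartheta)=\begin{bmatrix}A&BK\\ \Lambda C&F+\Lambda DK\end{bmatrix},\qquad \Phi_k(\vartheta)=\begin{bmatrix}0&K\\ C&DK\end{bmatrix}\mathcal A(\vartheta)^{k-1}\begin{bmatrix}0\\ \Lambda\end{bmatrix}.\tag{4}$$
Thus $\Phi_k$ is the effect on $z_t$ of an error in the output that was fed back $k$ steps earlier. The matrices $K,\Lambda,F$ are never updated.

*Replays.* For an integer $N_1\ge N$, the sequence $u^d$ is applied again starting at the times
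$$t_j=\lceil\sigma^2/\varepsilon^4\rceil+N_1\lceil(j-1)^2/\sigma^2\rceil,\qquad j\ge1.\tag{5}$$
These satisfy $N_1\le t_{j+1}-t_j\le2N_1j/\sigma^2$. If $\varepsilon=0$, there are no replays.

*Filter bank.* Consider filters with state in $\mathbb R^n$,
$$x^f_{t+1}=A_fx^f_t+B_f\tilde z_t,\qquad f_t=C_fx^f_t+D_fu_t.\tag{6}$$
Level $k\ge1$ of the bank contains those for which all entries of $A_f,B_f,C_f,D_f,x^f_0$ are multiples of $2^{-k}$ of modulus at most $2^k$. The members of level $k$ share the weight $2^{-k}$ equally. Filter $i$ has output $f^i_t$ and weight $\pi^i$. On level $k$, $\log(1/\pi^i)\lesssim k$.

> **Algorithm 1.** Given $\gamma,\beta,\eta>0$ and $N_1$, set $r_0=(r^u_0,r^y_0)=0$, $\xi_0=0$, $\hat\vartheta_0=\hat\vartheta$, and $\pi^i_0=q^i_0=\pi^i$. Weights are always normalized to sum to one. At time $t$:
>
> 1. Apply $u_t=u^d_{t-t_j}$ if $t_j\le t<t_j+N$ for some $j$, and $u_t=r^u_t+K\xi_t$ otherwise. Obtain $\tilde y_t$ and $\nabla L_t(r_t)$.
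> 2. Estimate the output:
> $$\pi^i_{t+1}\propto\pi^i_t\exp\Big(-\frac{\|\tilde y_t-f^i_t\|^2}{4\sigma^2}\Big),\qquad\bar y_t=\sum_i\pi^i_{t+1}f^i_t.\tag{7}$$
> 3. Correct the estimate and feed it back:
> $$b^i_t=\operatorname{sat}(f^i_t-\bar y_t),\qquad b_t=\sum_iq^i_tb^i_t,\qquad\xi_{t+1}=F\xi_t+\Lambda(\bar y_t+b_t-r^y_t).\tag{8}$$
> 4. With $a_{t,k}=\Phi_k(\hat\vartheta_t)^\top\nabla L_t(r_t)$, set
> $$\ell^i_t=\sum_{k=1}^ta_{t,k}^\top b^i_{t-k}+\beta\|b^i_t\|^2,\qquad q^i_{t+1}\propto q^i_t\exp(-\eta\ell^i_t).\tag{9}$$
> 5. Move the reference:
> $$r^+_t=\Pi(\hat\vartheta_t)\big(r_t-\gamma\nabla L_t(r_t)\big),\qquad r_{t+1}=r_t+\min\{1,\|r_t^+-r_t\|\}\,(r^+_t-r_t).\tag{10}$$
> 6. If replay $j$ has just ended, let $\hat\vartheta_{t+1}$ minimize $\operatorname{fit}(\cdot,y^{(j)})$ over $\Theta_\varepsilon$, where $y^{(j)}$ is the average of the measured output records of replays $1,\dots,j$. Break ties measurably. Otherwise set $\hat\vartheta_{t+1}=\hat\vartheta_t$.
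>
> In *feedforward mode*, steps 2–4 are omitted, $\xi_t\equiv0$, and $N_1=N$.

The design reflects (3). An error along $\mathcal S$ costs only its square, whereas a transient leaves $\mathcal S$ and can cost its norm. With an inexact model, a plain gradient step can move by an amount of order $\varepsilon$ even when $\zeta_t$ is constant. The damping in (10) reduces this movement to order $\varepsilon^2$.

The same difficulty affects the output estimate. Step 2 makes its squared error small, but the error also enters the cost linearly. Steps 3 and 4 learn a correction that offsets this linear term.

**Lemma 2.** *Let Assumptions 1 and 4 hold. There are constants $\varepsilon_0>0$ and $\lambda\in(0,1)$ such that, if $\varepsilon\le\varepsilon_0$, all $\vartheta'\in\Theta_\varepsilon$ satisfy*
$$\|\mathcal A(\vartheta')^k\|+\|\Phi_k(\vartheta')\|\lesssim\lambda^k,\qquad\|\Phi_k(\vartheta')-\Phi_k(\vartheta)\|\lesssim\lambda^k\operatorname{dist}(\vartheta',\vartheta).$$

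*Proof.* By the separation principle, $\mathcal A(\hat\vartheta)$ is Schur stable. As $\hat\vartheta$ ranges over $\Theta$, these matrices form a compact set. All matrices in a small neighborhood of that set therefore satisfy $\|\mathcal A^k\|\lesssim\lambda_0^k$ with a common $\lambda_0\in(0,1)$. By Lemma 1, for small $\varepsilon_0$, $\mathcal A(\vartheta')$ lies in this neighborhood after a well-conditioned change of coordinates. Such changes do not affect $\Phi_k$. Lemma 1(ii) and the identity
$$X^k-Y^k=\sum_{j=0}^{k-1}X^j(X-Y)Y^{k-1-j}\tag{11}$$
bound the difference by $O(k\lambda_0^k\operatorname{dist}(\vartheta',\vartheta))$. Take any $\lambda\in(\lambda_0,1)$. ∎

## IV. THEORETICAL RESULTS

We begin with the output estimate. The following bound holds in closed loop and needs no boundedness of the signals.

**Lemma 3.** *Under Assumptions 1–4, $\bar y_t$ is well defined, the closed-loop signals are square integrable, and every filter $i$ satisfies*
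$$\mathbb E\sum_t\|\bar y_t-y_t\|^2\le2\,\mathbb E\sum_t\|f^i_t-y_t\|^2+8\sigma^2\log(1/\pi^i).\tag{12}$$

*Proof.* Put $S^j_t=\sum_{s\le t}\|\tilde y_s-f^j_s\|^2/(4\sigma^2)$, $Z_t=\sum_j\pi^j\exp(-S^j_t)$, and $Z_{-1}=1$. Then $\pi^j_{t+1}=\pi^j\exp(-S^j_t)/Z_t$, and Jensen's inequality gives $\sum_j\pi^j_{t+1}S^j_t\le-\log Z_t$. Bound $Z_t$ from below by the term of the zero filter. This shows that the series in (7) converges and that $\|\bar y_t-\tilde y_t\|^2\lesssim1+\sum_{s\le t}\|\tilde y_s\|^2$. Square integrability follows by induction.

The quantities $\pi^j_t$, $f^j_t$, and $y_t$ are $\mathcal F_t$-measurable. By Assumption 2,
$$\mathcal M_t=\sum_j\pi^j_t\exp\Big(\frac{e_t^\top(f^j_t-y_t)}{2\sigma^2}-\frac{\|f^j_t-y_t\|^2}{8\sigma^2}\Big)$$
has conditional mean at most one, so $\mathbb E\prod_t\mathcal M_t\le1$. Expanding $\|\tilde y_t-f^j_t\|^2$ and using convexity gives
$$\mathcal M_t=\frac{Z_t}{Z_{t-1}}\sum_j\pi^j_{t+1}\exp\frac{2\|e_t\|^2+\|f^j_t-y_t\|^2}{8\sigma^2}\ge\frac{Z_t}{Z_{t-1}}\exp\frac{2\|e_t\|^2+\|\bar y_t-y_t\|^2}{8\sigma^2}.$$
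Multiply over $t$, use $Z_T\ge\pi^i\exp(-S^i_T)$, and apply Jensen's inequality:
$$\mathbb E\sum_t\big(\|\bar y_t-y_t\|^2+2\|e_t\|^2-2\|\tilde y_t-f^i_t\|^2\big)\le8\sigma^2\log(1/\pi^i).$$
Finally, $\mathbb E\|\tilde y_t-f^i_t\|^2=\mathbb E\|e_t\|^2+\mathbb E\|f^i_t-y_t\|^2$. ∎

Let $\lambda_j(A)$ be the eigenvalues of $A$ and $W(s)=C(sI-A)^{-1}$. Define $\Psi_T=\min\{\varepsilon^2T,\sigma\sqrt T\}$ and
$$h=\sum_j\log\max\{1,|\lambda_j(A)|\}+\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\Big(I+\frac{\omega^2}{\sigma^2}W(e^{\mathrm i\phi})W(e^{\mathrm i\phi})^*\Big)\,d\phi.\tag{13}$$

**Theorem 1.** *Let Assumptions 1, 3, and 4 hold, and let $0<\gamma\le2/(\alpha+l)$.*

*(a) There are constants $N_1,\beta,\eta$ such that, under Assumption 2 and for $\varepsilon\le\varepsilon_0$, Algorithm 1 satisfies, for all $T\ge2$,*
$$\mathbb E\mathcal R\lesssim\|x_0\|^2+P_T+\Psi_T+\sigma^2hT+\log T.\tag{14}$$

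*(b) If $\rho(A)<1$ and Assumption 2 holds, then for every $\varepsilon\ge0$ the feedforward mode satisfies*
$$\mathbb E\mathcal R\lesssim1+\|x_0\|^2+P_T+\Psi_T+\omega^2T.$$

*(c) If $\rho(A)<1$ and $w\equiv0$, then for every $\varepsilon\ge0$ and every sequence $e$ the feedforward mode without replays satisfies*
$$\mathcal R\lesssim1+\|x_0\|^2+P_T+\varepsilon^2T.$$

*In (b) and (c), the constants also depend on $\rho(A)$.*

Appendix A contains the proof. Part (c) with $\varepsilon=0$ recovers the guarantee of [1, Theorem 2], whose constant term also depends on the initial state. Part (a) has one constant for all of $\Theta$. The algorithm is not told $T$, $P_T$, $\omega$, $x_0$, or whether the system is stable. The next lemma evaluates the noise term.

**Lemma 4.** *Fix $\vartheta\in\Theta$. If $\rho(A)=1$, let $k$ be the size of the largest Jordan block of an eigenvalue of modulus one. For $0\le\omega\le\sigma$, with constants depending on $\vartheta$,*
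$$\sigma^2h\asymp\begin{cases}\omega^2,&\rho(A)<1,\\ \sigma^{2-1/k}\omega^{1/k},&\rho(A)=1,\\ \sigma^2,&\rho(A)>1.\end{cases}$$

*Proof.* Put $\tau=\omega/\sigma\le1$. The integrand in (13) is of order $\log(1+\tau^2\|W\|^2)$. Arcs away from the eigenvalues contribute order $\tau^2$.

Let $e^{\mathrm i\phi_0}$ be an eigenvalue whose largest block has size $k'$. The leading Laurent coefficient of the resolvent maps into the eigenspace, on which $C$ is injective by observability. Hence $\|W\|\asymp|\phi-\phi_0|^{-k'}$ nearby. The substitution $\phi-\phi_0=\tau^{1/k'}s$ shows that this arc contributes order $\tau^{1/k'}$. The first sum in (13) is positive exactly when $\rho(A)>1$. ∎

We now show that these terms are necessary. The costs used are $L_t(z)=\frac12\|z-z^*_t\|^2$ with $\|z^*_t\|\le1$, which satisfy Assumption 3 with $\alpha=l=G=1$.

**Theorem 2.** *Fix $\vartheta\in\Theta$ and any causal, possibly randomized controller. Let $e_t\sim\mathcal N(0,\sigma^2I)$ and $w_t\sim\mathcal N(0,\omega^2I)$ be independent, with $\sigma\in(0,1]$ and $\omega\in[0,\sigma]$.*

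*(a) For each $P\in[0,T]$, some cost sequence with $P_T\le P$ gives $\mathbb E\mathcal R\ge P/4$.*

*(b) For $z^*_t\equiv0$ and an independent $x_0\sim\mathcal N(0,I)$, we have $\mathbb E\mathcal R\gtrsim\sigma^2hT$. If $\rho(A)\ge1$, also $\mathbb E\mathcal R\gtrsim\sigma^2\log T$.*

*(c) Suppose $\dim\ker(I-A)<\min\{m,p\}$, and let $x_0=0$ and $\omega=0$. For all $\varepsilon$ and $T$ there are a model $\vartheta'=(A,B,C,D')$ with $\|D'-D\|\le1$, a record satisfying Assumption 4 for both models, and a constant cost, such that $\mathbb E\mathcal R\ge c\Psi_T-c'$ for one of the two models. Here $c,c'>0$ depend only on $\vartheta$ and $u^d$.*

*Parts (a) and (b) hold even if the controller knows $\vartheta$.*

Appendix B contains the proof. For fixed $\sigma$ and under the rank condition in (c), Theorem 1(a) therefore has the optimal order when $\rho(A)\ge1$, and Theorem 1(b) has it when $\rho(A)<1$. The rank condition holds whenever $1$ is not an eigenvalue of $A$. We do not claim that $\Psi_T$ is necessary when it fails. As $\sigma\to0$, the logarithmic terms of the two theorems differ by the factor $\sigma^2$.

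**Remark 1 (Noise model).** Unlike [1], Theorem 1(a) restricts the measurement noise, and some restriction is necessary. For $x_{t+1}=x_t+u_t$ and $y_t=x_t$, the cases $x_0=\pm1$, $e_t\equiv\mp1$ give identical measurements and outputs that differ by $2$. For $L_t=\frac12\|z\|^2$, one of them has regret at least $T/2$.

**Remark 2 (Computation).** The feedforward mode needs one gradient and one projection per step, plus a nonconvex fit of fixed size at the start and after each replay. The full algorithm is much more expensive than that of [1]. Given bounds on $T$ and $\|x_0\|$, the proof uses only $O(\log T)$ levels of the bank. This leaves polynomially many filters in $T$, with an exponent that grows with the dimensions.

## V. APPLICATION EXAMPLE – THERMAL CONTROL

### A. Insulated buildings

A single thermal zone obeys $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t$, where $a\in[0,1]$ and $a=1$ means perfect insulation. The constant multiplying the initial error in [1, Theorem 2] contains a factor of at least $1/(1-a)$, and $a=1$ is excluded. In contrast, (14) holds uniformly in $a$, and $h=0$ if $\omega=0$.

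Now take the five-zone network of [1] without heat exchange with the outside, and suppose that its three sensors make it observable. Then $A$ has a simple eigenvalue at $1$, its other eigenvalues are stable, and $\min\{m,p\}=3$. For fixed $\sigma$ and $\varepsilon\le\varepsilon_0$, Theorems 1 and 2 show that the optimal worst-case regret has order $P_T+\Psi_T+\sigma\omega T+\log T$.

### B. Comparison with the undamped gradient step

Take one zone with $a=0$, $x_0=0$, and $w\equiv0$. Let the model have input gain $1-\delta$ with $0<\delta\le1/2$, which is consistent with a data error of order $\delta$. The costs $L_t(z)=\frac12\|z-(-1)^t(1,-1)\|^2$ have $\zeta_t\equiv0$.

Use the feedforward mode without replays and with $\gamma=1$. The undamped update $r_{t+1}=r^+_t$ gives $u_{t+1}=(-1)^t\delta/(1+(1-\delta)^2)$. For $t\ge2$, it follows that
$$L_t(z_t)-L_t(0)\ge-(-1)^t(u_t-u_{t-1})\ge\delta.$$
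The regret thus grows at least like $\delta T$. With the damping in (10), it is $O(1+\delta^2T)$.

## VI. CONCLUSION

We extended the path-length bound of [1] to noisy recorded data, process noise, and systems that are not stable, and gave lower bounds for the additional terms. Open questions include an implementation that is polynomial in the dimensions, the exact dependence of the logarithmic term on $\sigma$, and the treatment of constraints.

## APPENDIX

### A. Proof of Theorem 1

Put $\varepsilon_t=\operatorname{dist}(\hat\vartheta_t,\vartheta)$, and let $J_T$ be the number of replays started by time $T$. Lemma 1(i) and compactness give $\varepsilon_t\lesssim\min\{1,\varepsilon\}$. We choose $N_1$ in Step 3, $\eta$ as a function of $\beta$ in Step 4, and $\beta$ in Step 7.

**Step 1: The reference.** Let $\mu=\alpha\gamma\in(0,1]$. For $\gamma\le2/(\alpha+l)$, the map $z\mapsto z-\gamma\nabla L_t(z)$ is $(1-\mu)$-Lipschitz [23]. Hence $\|r^+_t\|\le(1-\mu)\|r_t\|+\gamma G$, and by induction $\|r_t\|,\|r^+_t\|\le G/\alpha$.

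Write $\Delta_t=\|r_t-\zeta_t\|$, $\psi_t=\|r^+_t-r_t\|$, and $\bar\psi_t=\min\{1,\psi_t\}$. By (3), $\zeta_t=\Pi(\vartheta)(\zeta_t-\gamma g_t)$. Therefore
$$\|r^+_t-\zeta_t\|\le(1-\mu)\Delta_t+\delta_t,\qquad\delta_t=\|(\Pi(\hat\vartheta_t)-\Pi(\vartheta))(\zeta_t-\gamma g_t)\|\lesssim\varepsilon_t,$$
where we used Lemma 1(iii). This implies $\mu\Delta_t-\delta_t\le\psi_t\le2\Delta_t+\delta_t$. Since $r_{t+1}$ is a convex combination of $r_t$ and $r_t^+$,
$$\begin{aligned}\|r_{t+1}-\zeta_t\|&\le\Delta_t-\bar\psi_t(\mu\Delta_t-\delta_t)\le\Delta_t-\tfrac\mu2\bar\psi_t\psi_t+\tfrac32\bar\psi_t\delta_t\\&\le\Delta_t-\tfrac\mu4\bar\psi_t\psi_t+\tfrac9{4\mu}\delta_t^2.\end{aligned}$$
Summing, with $\Delta_{t+1}\le\|r_{t+1}-\zeta_t\|+\|\zeta_{t+1}-\zeta_t\|$ for $t<T$, bounds $\sum_t\bar\psi_t\psi_t$. Moreover, $\|r_{t+1}-r_t\|=\bar\psi_t\psi_t$, $\psi_t^2\lesssim\bar\psi_t\psi_t$, and $\Delta_t\le(\psi_t+\delta_t)/\mu$. Thus, on every sample path,
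$$\sum_t\big(\|r_{t+1}-r_t\|+\Delta_t^2\big)\lesssim1+P_T+\sum_t\varepsilon_t^2.\tag{15}$$

**Step 2: The model error.** Under Assumption 2, we claim that
$$J_T+\mathbb E\sum_t\varepsilon_t^2\lesssim1+\Psi_T.\tag{16}$$
If $\varepsilon=0$ or $T<t_1$, then $J_T=0$ and $\Psi_T=\varepsilon^2T$, and the claim is immediate.

Otherwise $\Psi_T=\sigma\sqrt T\ge\sigma^2/\varepsilon^2$, and (5) gives $J_T\le1+\sigma\sqrt T$. The first $t_1+N$ steps contribute $O(1+\sigma^2/\varepsilon^2)$ to the sum.

Each replay record is a noise-free response to $u^d$ plus a fixed bounded linear function of the noise in that window. An average of noise-free responses is again such a response. The noise terms of different replays are uncorrelated and have mean zero. Hence $\mathbb E\operatorname{fit}(\vartheta,y^{(j)})^2\lesssim\sigma^2/j$.

The refitted model fits $y^{(j)}$ at least as well as $\vartheta$ does, so Lemma 1(i) gives $\mathbb E\varepsilon_t^2\lesssim\sigma^2/j$ while it is in use. It is used for $O(j/\sigma^2)$ steps and so contributes $O(1)$. This proves (16).

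**Step 3: The closed loop.** Let $X_t=(x_t,\xi_t)$, $d_t=\bar y_t+b_t-y_t$, and $v_t=u_t-r^u_t-K\xi_t$. Then $X_t$ is the state of an LTI system with matrix $\mathcal A(\vartheta)$ and inputs $r_t,v_t,w_t,d_t$. Outside the replays, $v_t=0$.

During a replay, $\|v_t\|\lesssim1+\|X_t\|$ and $\|X_{t+1}\|\lesssim1+\|X_t\|+\|w_t\|+\|d_t\|$. Applying this for $N$ steps and Lemma 2 afterwards gives
$$\|X_{t_{j+1}}\|^2\lesssim\lambda^{2(N_1-N)}\|X_{t_j}\|^2+1+\sum_{s=t_j}^{t_{j+1}-1}(\|w_s\|^2+\|d_s\|^2),$$
with a constant independent of $N_1$. Fix $N_1$ so that the resulting coefficient of $\|X_{t_j}\|^2$ is at most $1/2$. We also have $\|X_{t_1}\|^2\lesssim1+\|x_0\|^2+\sum_{s<t_1}(\|w_s\|^2+\|d_s\|^2)$. Summing over the replays yields
$$\sum_t(\|v_t\|+\|v_t\|^2)\lesssim\|x_0\|^2+J_T+\sum_t(\|w_t\|^2+\|d_t\|^2).\tag{17}$$

For constant $r$ and $v=w=d=0$, the loop has a unique equilibrium $\bar Xr$, with input-output pair $\Gamma r$. The matrices $\bar X$ and $\Gamma$ are bounded by Lemma 2. This equilibrium is a steady state of the plant, so $\Gamma r\in\mathcal S$ for every $r$. If $r\in\mathcal S$, the corresponding plant state together with $\xi=0$ is an equilibrium, so $\Gamma r=r$.

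Variation of constants for $X_t-\bar Xr_t$ now gives
$$z_t-\zeta_t=\Gamma(r_t-\zeta_t)+\sum_{k=1}^t\big(\Phi_kd_{t-k}+\Phi^w_kw_{t-k}\big)+\varrho_t.\tag{18}$$
Here $\Phi_k=\Phi_k(\vartheta)$ and $\Phi^w_k$ are deterministic and of norm $O(\lambda^k)$. With $r_{-1}=0$, the remainder satisfies
$$\|\varrho_t\|\lesssim\lambda^t\|x_0\|+\sum_{s=0}^t\lambda^{t-s}\big(\|r_s-r_{s-1}\|+\|v_s\|\big).$$

Smoothness gives $L_t(z_t)-L_t(\zeta_t)\le g_t^\top(z_t-\zeta_t)+\frac l2\|z_t-\zeta_t\|^2$, and (3) gives $g_t^\top\Gamma=0$. Convolution with $(\lambda^k)$ is bounded on $\ell^1$ and $\ell^2$. Inserting (15), (17), and (18), we obtain
$$\mathcal R\le c_1\sum_t\|d_t\|^2+\mathcal L(d)+\sum_t\sum_{k=1}^tg_t^\top\Phi^w_kw_{t-k}+O(\Xi),\tag{19}$$
where
$$\mathcal L(d)=\sum_t\sum_{k=1}^tg_t^\top\Phi_kd_{t-k},\qquad\Xi=1+\|x_0\|^2+P_T+J_T+\sum_t(\varepsilon_t^2+\|w_t\|^2).$$
The constant $c_1$ does not depend on $\beta$ or $\eta$. Since $g_t$ is deterministic, the third term in (19) has mean zero. By (16),
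$$\mathbb E\,\Xi\lesssim1+\|x_0\|^2+P_T+\Psi_T+\omega^2T.\tag{20}$$

In feedforward mode, the same argument applies with $X_t=x_t$, $\mathcal A=A$, and $\lambda=(1+\rho(A))/2$. There are no terms in $d$, and (17) holds because $v_t$ is bounded. This proves (b). Without replays and with $w\equiv0$, (19) holds for every sequence $e$ and proves (c).

**Step 4: The correction.** We show that for every $\beta>0$ there is $\eta>0$ such that, on every sample path and for every $i$,
$$\sum_t\sum_{k=1}^ta_{t,k}^\top(b_{t-k}-b^i_{t-k})+\frac\beta2\sum_t\|b_t\|^2\le\beta\sum_t\|b^i_t\|^2+\frac1\eta\log\frac1{\pi^i}.\tag{21}$$
By Lemma 2 and Step 1, $\|a_{t,k}\|\le c_a\lambda^k$ for a constant $c_a$. Hence
$$|\ell^j_t|\le(c_a+\beta)\sum_{k=0}^t\lambda^k\|b^j_{t-k}\|\le\bar\ell:=\frac{c_a+\beta}{1-\lambda}.$$
Require $\eta\bar\ell\le1$ and $\exp(2\eta\bar\ell)\le\lambda^{-1/2}$. Then $q^j_{t+1}\le\lambda^{-1/2}q^j_t$.

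Let $\langle\cdot\rangle_t$ denote the average over $j$ with weights $q^j_t$. Put $U_t=\langle\|b^j_t\|^2\rangle_t\ge\|b_t\|^2$ and $V_t=\langle(\ell^j_t)^2\rangle_t$. For $s\le t$, the bound on the weights and the Cauchy–Schwarz inequality give
$$\langle\|b^j_s\|^2\rangle_t\le\lambda^{-(t-s)/2}U_s,\qquad V_t\le\frac{(c_a+\beta)^2}{1-\lambda}\sum_{k=0}^t\lambda^{k/2}U_{t-k}.\tag{22}$$
Thus $\sum_tV_t\le c_\beta\sum_tU_t$, with $c_\beta$ independent of $\eta$.

We have $\pi^i\exp(-\eta\sum_t\ell^i_t)\le\prod_t\langle\exp(-\eta\ell^j_t)\rangle_t$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$,
$$\sum_t\langle\ell^j_t\rangle_t\le\sum_t\ell^i_t+\frac1\eta\log\frac1{\pi^i}+\eta\sum_tV_t.\tag{23}$$

The left side contains $\langle b^j_s\rangle_t$, whereas the algorithm used $b_s=\langle b^j_s\rangle_s$. On $[-1,1]$, the exponential is at least $1/\mathrm e$ and is $\mathrm e$-Lipschitz, and $\mathrm e^2<8$. Hence (9) gives $|q^j_{\tau+1}-q^j_\tau|\le8\eta q^j_\tau(|\ell^j_\tau|+\sqrt{V_\tau})$. By the Cauchy–Schwarz inequality and (22), for $\tau\ge s$,
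$$\|\langle b^j_s\rangle_{\tau+1}-\langle b^j_s\rangle_\tau\|\le8\eta\big(V_\tau+\lambda^{-(\tau-s)/2}U_s\big).$$
Take $s=t-k$ and sum over $\tau=s,\dots,t-1$, then over $k$ and $t$. For fixed $k$, each $V_\tau$ and each $U_s$ occurs at most $k$ times. Therefore
$$\sum_t\langle\ell^j_t\rangle_t\ge\sum_t\sum_{k=1}^ta_{t,k}^\top b_{t-k}+\beta\sum_tU_t-8\eta c_a\Big(\sum_{k\ge1}k\lambda^{k/2}\Big)\sum_t(V_t+U_t).$$
For $\eta$ below a constant depending on $\beta$, the last term here and the last term of (23) total at most $\frac\beta2\sum_tU_t$ in absolute value. This proves (21).

**Step 5: The Kalman filter.** It suffices to prove (14) for $\omega>0$. Indeed, the algorithm does not use $\omega$, Assumption 2 persists when $\omega$ is increased, and $h$ is continuous as $\omega\downarrow0$ by dominated convergence.

We use the following standard facts [22], [24]. For observable $(A,C)$ and $\omega,\sigma>0$, there is a unique $\Sigma\succeq0$ such that, with $R=C\Sigma C^\top+\sigma^2I$ and $\Lambda_*=A\Sigma C^\top R^{-1}$,
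$$\Sigma=(A-\Lambda_*C)\Sigma(A-\Lambda_*C)^\top+\sigma^2\Lambda_*\Lambda_*^\top+\omega^2I.\tag{24}$$
It is continuous in $(A,C)$ and nondecreasing in $\omega$, and $A-\Lambda_*C$ is Schur stable. On the unit circle, away from the eigenvalues of $A$,
$$\sigma^2I+\omega^2WW^*=(I+W\Lambda_*)R(I+W\Lambda_*)^*.$$

Now $\det(I+W(s)\Lambda_*)=\det(sI-A+\Lambda_*C)/\det(sI-A)$. The mean of $\log|s-s_0|$ over the unit circle is $\log\max\{1,|s_0|\}$. Averaging the log-determinant of the factorization therefore gives
$$\log\det(I+C\Sigma C^\top/\sigma^2)=2h.$$

The matrix $\Sigma/\sigma^2$ is at most the solution for $\omega=\sigma=1$. By compactness, $\|\Sigma\|\lesssim\sigma^2$, and hence $\|\Lambda_*\|\lesssim1$. Also $\Sigma\succeq\omega^2I$, and $\|C\|\gtrsim1$ on $\Theta$. Consequently
$$\omega^2\lesssim\nu:=\operatorname{tr}(C\Sigma C^\top)\asymp\sigma^2h.\tag{25}$$

Let $f^*$ be the filter (6) with
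$$A_f=A-\Lambda_*C,\quad B_f=[B-\Lambda_*D\ \ \Lambda_*],\quad C_f=C,\quad D_f=D,\quad x^f_0=x_0,$$
padded with zeros if the order is below $n$. Whatever the inputs, its state error starts at zero, has system matrix $A-\Lambda_*C$, and is driven by $\Lambda_*e_t-w_t$. These martingale differences have covariance at most $2(\sigma^2\Lambda_*\Lambda_*^\top+\omega^2I)$. By (24),
$$\mathbb E[f^*_t-y_t]=0,\qquad\mathbb E\|f^*_t-y_t\|^2\le2\nu.\tag{26}$$

**Step 6: Approximation within the bank.** Put
$$E=\mathbb E\sum_t\|\bar y_t-y_t\|^2,\qquad Y=1+\|x_0\|^2+\sum_t\|\tilde z_t\|^2.$$
Since $r_t$ and $b_t$ are bounded, (17) and (18) give $\mathbb EY\le c_2(T+\|x_0\|^2+E)$ for a constant $c_2\ge1$. Let $\delta^2=1/(8c_2T)$.

The matrix $A_f$ of $f^*$ has bounded norm and spectral radius below one. Schur triangularization gives $\|A_f^t\|\le\bar a$ for $t\le T$, with $\bar a=O(T^n)$. Round the parameters of $f^*$ to level $k$, obtaining a filter $i$ with matrix $A_f'$.

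If $2\bar aT\|A_f'-A_f\|\le1$, then (11) and induction give $\|(A_f')^t\|\le2\bar a$ and $\|(A_f')^t-A_f^t\|\lesssim2^{-k}T\bar a^2$ for $t\le T$. Writing both outputs as convolutions yields
$$\sum_t\|f^i_t-f^*_t\|\lesssim2^{-k}T^{2n+3}\sqrt Y.$$
Hence there is a deterministic $i$, on a level $k\lesssim\log T+\log(2+\|x_0\|)$, with $\sum_t\|f^i_t-f^*_t\|\le\delta\sqrt Y$.

By (26), $\mathbb E\sum_t\|f^i_t-y_t\|^2\le2\delta^2\mathbb EY+4\nu(T+1)$. Lemma 3 then gives
$$E\le\tfrac12(1+\|x_0\|^2+E)+8\nu(T+1)+8\log(1/\pi^i).$$
Let $\Omega=\|x_0\|^2+\nu T+\log T$. Since $E$ is finite, $E\lesssim\Omega$, and so $\delta^2\mathbb EY\lesssim\Omega$. Altogether,
$$E+\mathbb E\sum_t\|f^i_t-\bar y_t\|^2+\mathbb E\sum_t\|f^i_t-f^*_t\|+\log(1/\pi^i)\lesssim\Omega.\tag{27}$$

**Step 7: Conclusion.** Decompose
$$d_t=(b_t-b^i_t)+\big(b^i_t-(f^i_t-\bar y_t)\big)+(f^i_t-f^*_t)+(f^*_t-y_t).$$
The functional $\mathcal L$ is linear, has deterministic coefficients, and satisfies $|\mathcal L(d')|\lesssim\sum_t\|d'_t\|$ for every sequence $d'$. By (26), the fourth term contributes zero in expectation. By (27), the third contributes $O(\Omega)$. So does the second, because $\|\operatorname{sat}(x)-x\|\le\|x\|^2$.

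For the first term, Lemma 2 and smoothness give $\|\Phi_k^\top g_t-a_{t,k}\|\lesssim\lambda^k(\varepsilon_t+\Delta_t)$. Therefore
$$\mathcal L(b-b^i)\le\sum_t\sum_{k=1}^ta_{t,k}^\top(b_{t-k}-b^i_{t-k})+c_3\sum_t\big(\varepsilon_t^2+\Delta_t^2+\|b_t\|^2+\|b^i_t\|^2\big),$$
with $c_3$ independent of $\beta$ and $\eta$. In (19), we also use $\|d_t\|^2\le2\|\bar y_t-y_t\|^2+2\|b_t\|^2$.

Choose $\beta=4c_1+2c_3$, and then $\eta$ as in Step 4. The double sum and all terms in $\|b_t\|^2$ now form the left side of (21). Since $\|b^i_t\|\le\|f^i_t-\bar y_t\|$, its right side has expectation $O(\Omega)$ by (27). The remaining terms are bounded by (15) and (27). Hence $\mathbb E\mathcal R\lesssim\mathbb E\,\Xi+\Omega$, and (20) and (25) give (14). ∎

### B. Proof of Theorem 2

**(a)** Let $z^\circ\in\mathcal S$ be a unit vector and $k=\lfloor P/2\rfloor$. Draw $z^*_t=\pm z^\circ$ with independent uniform signs for $t\le k$, and keep it constant afterwards. Then $\zeta_t=z^*_t$, $P_T\le P$, and all terms of $\mathcal R$ are nonnegative. For $t\le k$, $z_t$ is independent of $z^*_t$, so $\mathbb EL_t(z_t)\ge1/2$. Some sign sequence therefore gives $\mathbb E\mathcal R\ge(k+1)/2\ge P/4$.

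**(b)** Here $\mathcal R\ge\frac12\sum_t\|y_t\|^2$. Let $y^0_t$ be the output for zero input and the same $x_0$ and noise. Then $y_t-y^0_t$ is a function of $u_0,\dots,u_t$. By induction, these inputs are functions of the controller's random seed and of $(y^0_s+e_s)_{s<t}$.

The Kalman predictor minimizes the mean-square error given these measurements. Hence $\mathbb E\|y_t\|^2\ge\operatorname{tr}(C\Sigma_tC^\top)$, where $\Sigma_t$ is its state error covariance started from $\Sigma_0=I$.

The matrix $\Sigma_t$ is nondecreasing and positively homogeneous in $(\Sigma_0,\omega^2,\sigma^2)$. For $\omega>0$, Step 5 provides a constant $c\in(0,1]$ with $c\Sigma\preceq I$. Comparison with the data $(c\Sigma,c\omega^2,c\sigma^2)$ gives $\Sigma_t\succeq c\Sigma$. By (25), $\operatorname{tr}(C\Sigma_tC^\top)\gtrsim\sigma^2h$. This extends to $\omega=0$ by continuity.

For the logarithmic bound, monotonicity lets us take $\omega=0$. The covariance determinant of the stacked measurements is the product of those of the innovations. Hence
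$$\begin{aligned}\sum_t\operatorname{tr}(C\Sigma_tC^\top)&\ge\sigma^2\sum_t\log\det(I+\sigma^{-2}C\Sigma_tC^\top)\\&=\sigma^2\log\det\Big(I+\sigma^{-2}\sum_t(A^t)^\top C^\top CA^t\Big).\end{aligned}$$
Let $v$ be a unit eigenvector, possibly complex, for an eigenvalue of modulus at least one. Since $\|\mathcal Ov\|\ge1/\kappa$, we have $\|Cv\|\gtrsim1$. The last determinant is at least $1+T\|Cv\|^2$, which proves the claim.

**(c)** The intersection $\mathcal S\cap(\{0\}\times\mathbb R^p)=\{0\}\times C\ker(I-A)$ has dimension less than both $m$ and $p$. Hence there are unit vectors $(u^\circ,y^\circ)\in\mathcal S$ with $u^\circ\ne0$ and $z^*=(u^*,y^*)\perp\mathcal S$ with $y^*\ne0$. Put
$$D'=D+\delta\,y^*(u^\circ)^\top,\qquad\delta=\min\big\{\varepsilon/\|u^d\|,\ (\sigma^2/T)^{1/4}\big\}\le1.$$
An exact record of $\vartheta$ satisfies Assumption 4 for both models.

For $z^*_t\equiv z^*$, the optimal steady state is the projection of $z^*$ onto the steady-state subspace. For $\vartheta$, it is $\zeta=0$. The vector $(u^\circ,y^\circ+\delta\|u^\circ\|^2y^*)$ is a steady state of $\vartheta'$ of norm at most $2$. Projecting $z^*$ onto it shows
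$$\|\zeta'\|\ge c_0\delta,\qquad c_0=\tfrac12\|u^\circ\|^2\|y^*\|^2\le\tfrac12.$$

For a given input sequence, let $z_t$ and $z'_t$ be the trajectories of the two models. Put $Q=\sum_t\|z_t\|^2$ and $Q'=\sum_t\|z'_t-\zeta'\|^2$. Both are functions of the inputs alone, and $\|z'_t\|\le2\|z_t\|$.

We first relate them to the regret. For $\vartheta$, we have $\mathcal R=Q/2+\sum_tg^\top z_t$ with $g=\zeta-z^*\perp\mathcal S$. The functional $(x,u)\mapsto g^\top(u,Cx+Du)$ vanishes on $\ker[A-I\ \ B]$. It therefore equals $\psi^\top((A-I)x+Bu)$ for a bounded $\psi$, and the sum telescopes to $\psi^\top x_{T+1}$.

By observability and $x_0=0$, the state $x_{T+1}$ is a bounded linear function of at most $n$ of the last pairs $z_t$. Thus $\|x_{T+1}\|\lesssim1+\sqrt Q$, and $\mathcal R\ge Q/4-c'$. The same argument gives $\mathcal R\ge Q'/4-c'$ for $\vartheta'$.

Let $\Delta=c_0^2\delta^2(T+1)$, which is of order $\Psi_T$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the inputs and measurements under the two models. If $\mathbb EQ\ge\Delta/64$, we are done. Otherwise Markov's inequality gives $\mathbb P(Q\le\Delta/16)\ge3/4$, and the chain rule for relative entropy gives
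$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P')=\frac{\mathbb E\sum_t\|(D'-D)u_t\|^2}{2\sigma^2}\le\frac{\delta^2\Delta}{128\sigma^2}\le\frac1{128}.$$
By Pinsker's inequality, $\mathbb P'(Q\le\Delta/16)\ge1/2$. On this event, $\sqrt{Q'}\ge\sqrt\Delta-2\sqrt Q\ge\sqrt\Delta/2$. Hence $\mathbb E'Q'\ge\Delta/8$, which completes the proof. ∎
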